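# How Often Can More Data Hurt a Gaussian Process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-marginal likelihood of a Gaussian process tends to become linear in the number of observations, and subset methods extrapolate this trend. Its slope is minus the predictive log-loss, which can move both up and down when the model is misspecified. We determine how often. Suppose the prior variance is at most one, the noise variance is $\sigma^2$, and the labels have second moment at most one. Then, for every kernel and every data distribution, the expected log-loss rises by $\varepsilon$ at most $O\big(\varepsilon^{-\pi/(2\arctan\sigma)}\big)$ times over all sample sizes. For every $\sigma$, this order is attained by problems in which all labels equal one. The proof rests on an exact finite-sample formula for the expected quadratic term, in which sampling appears as a noise operator that decreases with the sample size.

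## 1 INTRODUCTION

Bartels et al. (2023) plot the log-marginal likelihood of a Gaussian process (GP) against the number of processed observations. The curves bend and then become almost straight. Their Adaptive Cholesky Gaussian Process (ACGP) stops the Cholesky decomposition at that point and extrapolates. To justify this, they assume that a weighted prediction error does not grow with the training set, and they note that this can fail.

Their plots suggest a question about the curve itself. If we assume nothing about how the data relate to the model, how many times can the curve bend the wrong way? The expected log-determinant is concave, so it bends in one direction only. The quadratic term has no such property, and it might conceivably oscillate as often as one likes.

We show that it cannot, and we find the exact order of the worst case. The predictive log-loss can rise by $\varepsilon$ a total of

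$$\Theta\big(\varepsilon^{-\pi/(2\arctan\sigma)}\big)$$

times. The count does not depend on the input dimension, the spectrum of the kernel or the size of the dataset. It is $\Theta(\varepsilon^{-2})$ when noise and prior variance are equal, and the exponent grows without bound as the model's noise variance shrinks.

## 2 BACKGROUND

We write $\mathbf y_{:n}=(y_1,\dots,y_n)^\top$. Constants in $O$, $\Theta$, $\lesssim$ and $\gtrsim$ depend only on $\sigma$.

### 2.1 Gaussian process regression

A zero-mean GP with kernel $k$ and noise variance $\sigma^2>0$ has log-marginal likelihood

$$\log p(\mathbf y_{:n})=-\tfrac12\big(\log\det[2\pi K_n]+\mathbf y_{:n}^\top K_n^{-1}\mathbf y_{:n}\big),\qquad K_n=[k(x_i,x_j)]_{i,j\le n}+\sigma^2I .$$

The kernel and $\sigma$ stay fixed as $n$ grows. The following assumption is in force throughout.

**Assumption 1.** The pairs $z_i=(x_i,y_i)$ are i.i.d. with law $P$, and $\mathbb E y^2\le1$. The kernel is $k(x,x')=\langle\phi(x),\phi(x')\rangle$ for a measurable map $\phi$ into the unit ball of a separable Hilbert space.

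The two bounds of one are normalizations. For a kernel with $k(x,x)\le k_{\max}$, replace $\sigma$ by $\sigma/\sqrt{k_{\max}}$ in the exponents. The labels need not follow the model.

### 2.2 Learning curves and the Cholesky decomposition

Let $r_n$ and $v_n$ be the error and the variance of the model's prediction of $y_{n+1}$ from the first $n$ observations. Thus $v_n$ is the square of the $(n+1)$-th diagonal entry of the Cholesky factor. The expected predictive log-loss is

$$\ell_n:=-\mathbb E\log p(y_{n+1}\mid\mathbf y_{:n})=\tfrac12(d_n+q_n),\qquad d_n:=\mathbb E\log(2\pi v_n),\quad q_n:=\mathbb E\frac{r_n^2}{v_n}.$$

The term $q_n$ is the expectation of the calibrated square error that ACGP monitors. A bar denotes the mean over indices $0,\dots,n-1$, so that

$$\bar\ell_n=-\tfrac1n\mathbb E\log p(\mathbf y_{:n}),\qquad \bar q_n=\tfrac1n\mathbb E\,\mathbf y_{:n}^\top K_n^{-1}\mathbf y_{:n}.$$

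A sequence $f$ has *$R$ rises of height $\varepsilon$* if there are $n_1<n_1'\le\dots\le n_R<n_R'$ with $f_{n_t'}-f_{n_t}\ge\varepsilon$ for every $t$. Its *ascent* on a finite set $S=\{n_1<n_2<\dots\}$ of positive integers is

$$\operatorname{Asc}(f;S):=\sum_t\max(0,f_{n_{t+1}}-f_{n_t}).$$

### 2.3 Related work

When the target is drawn from the prior, the learning curve averaged over that prior decreases (Viering and Loog, 2023). Monotonicity is also known for several well-specified maximum likelihood estimators (Sellke and Yin, 2025) and for optimally tuned isotropic ridge regression (Nakkiran et al., 2021).

The closest work is Sollich (2002). Using an approximation that becomes exact in high dimension, he finds that mismatched GPs can have arbitrarily many maxima in their square error. He also identifies the unlearned part of the kernel as a scalar effective noise. Chen et al. (2021) construct peaks at prescribed positions as the number of features grows. Rizzi et al. (2026) and Huang et al. (2026) analyze multiple descent for particular families of designs. These works establish or locate peaks. We know of no earlier distribution-free bound that trades their number against their height.

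A scalar effective regularization also underlies deterministic equivalents for ridge regression (Cheng and Montanari, 2024; Misiakiewicz and Saeed, 2024). Those are approximations that require concentration of the features. Our formula is exact for all bounded kernels, at the price of an operator that is not explicit.

Our proofs adapt three classical ideas. The first is the variance-drop argument (Hoeffding, 1948; Artstein et al., 2004). The second is the use of analytic weights to bound the projection onto positive frequencies (Helson and Szegő, 1960). The third is the Hilbert matrix, which is the standard extremal example for partial sums of orthogonal series and for triangular truncation (Menshov, 1923; Kwapień and Pełczyński, 1970).

## 3 METHODOLOGY

This section gives the mechanism and the results. All proofs are in the appendix. Put

$$b:=1+\sigma^2,\qquad \theta:=\frac2\pi\arctan\frac1\sigma\in(0,1),\qquad\text{so that}\qquad\frac1{1-\theta}=\frac{\pi}{2\arctan\sigma}.$$

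### 3.1 Intuition on the rises

Conditioning reduces variance, so $d_n$ is non-increasing, with total decrease at most $\log(b/\sigma^2)$. Every rise therefore comes from the quadratic term.

More data affect that term in two ways. The model fits more directions, which lowers it. The model also becomes more confident, which raises the cost of the errors that remain. Confidence at a given input can grow only by a bounded amount. However, each newly fitted direction can move the errors to the inputs where confidence is about to grow next. The same error can then be charged many times.

### 3.2 The effective noise

The two effects can be separated exactly. Let $C$ be the integral operator $(Cf)(z)=\int k(x,x')f(z')\,dP(z')$ on $L^2(P)$, and regard $y$ as an element of $L^2(P)$.

**Theorem 2.** There are self-adjoint operators $bI\succeq H_1\succeq H_2\succeq\dots\succeq\sigma^2I$ on $L^2(P)$ such that, for every $n\ge1$,

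$$\bar q_n=\big\langle y,(nC+H_n)^{-1}y\big\rangle .$$

The same operators work when $y$ is replaced by any other function in $L^2(P)$.

The signal $nC$ increases and the effective noise $H_n$ decreases. If $H_n$ were a scalar, each step would raise $\bar q$ by at most $(H_n-H_{n+1})/\sigma^4$, and the total ascent would be bounded. Unbounded ascent requires the noise to decrease in different directions at different times.

### 3.3 Bounds on the ascent

Call $I_j:=\{2^j,\dots,2^{j+1}-1\}$, for $j\ge0$, a *block*.

**Theorem 3.** If $S$ meets at most $R$ blocks, then

$$\operatorname{Asc}(\ell;S)+\operatorname{Asc}(\bar\ell;S)\lesssim R^\theta .$$

**Theorem 4.** For every $\sigma>0$ and all sufficiently large $R$, there is a problem satisfying Assumption 1, with finitely many possible inputs and $y\equiv1$, in which each of $\ell$ and $\bar\ell$ has at least $R/2$ rises of height $\gtrsim R^{\theta-1}$. These rises occur before sample size $\exp(O(R\log R))$.

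The endpoints of $R$ rises of height $\varepsilon$ meet at most $2R$ blocks, so Theorem 3 gives $R\varepsilon\lesssim R^\theta$. The set $\{1,\dots,N\}$ meets at most $1+\log_2N$ blocks. Together with Theorem 4, this gives the main result.

**Corollary 5.** Fix $\sigma>0$ and consider either $\ell$ or $\bar\ell$.

1. As $\varepsilon\to0$, the largest possible number of rises of height $\varepsilon$ is $\Theta\big(\varepsilon^{-\pi/(2\arctan\sigma)}\big)$.
2. As $N\to\infty$, the largest possible ascent on $\{1,\dots,N\}$ is $\lesssim(\log N)^\theta$ and $\gtrsim(\log N/\log\log N)^\theta$.

| Noise variance $\sigma^2$ | $10$ | $1$ | $0.1$ | $10^{-3}$ |
|---|---|---|---|---|
| Exponent $\pi/(2\arctan\sigma)$ | $1.24$ | $2$ | $5.13$ | $49.7$ |

### 3.4 Consequences for the linear trend

The sequence $\ell$ has range $O(1)$ (Appendix A), so its total variation on any set is at most twice its ascent plus $O(1)$. Now divide the sample sizes into consecutive windows of arbitrary lengths. Applying Theorem 3 to the positions of the extremes of $\ell$ in these windows shows the following.

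*On all but $O(\varepsilon^{-\pi/(2\arctan\sigma)})$ windows, the slope of the expected log-marginal likelihood varies by at most $\varepsilon$.*

In this sense the linear trend is universal. The same holds for the average slope $-\bar\ell_n$, whose empirical version ACGP uses for extrapolation. The statement does not identify the exceptional windows, so it is not a stopping rule.

## 4 A SYNTHETIC EXAMPLE

We now describe the problem behind Theorem 4. Let $L=8R$, $M=L^{12}$ and $\tau=1-1/M$. Define

$$U_{ij}:=\frac1{L\sin\big(\pi(j-i+\frac12)/L\big)},\qquad \psi_j(i):=\sqrt L\,U_{ij},\qquad 1\le i,j\le L .$$

The matrix $U$ is orthogonal (Lemma 12). An input $x=(i,c,s)$ consists of a uniform *site* $i\in\{1,\dots,L\}$, a uniform *cell* $c\in\{1,\dots,M^{4i+2}\}$ at that site, and an independent uniform sign $s$. All labels equal one. The kernel is

$$k(x,x')=\tau\,ss'\,\mathbf 1[i=i',c=c']+\sum_{j=1}^LM^{-4j}\psi_j(i)\psi_j(i'),$$

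and $k(x,x)\le\tau+LM^{-4}\le1$.

The cell features carry no information about the label. At site $i$ they act as an extra unit of noise until $n\approx M^{4i+2}$, when the cells fill up and the model learns to ignore them. The direction $\psi_j$ becomes learnable at $n\approx M^{4j}$. These two kinds of event alternate.

For $4R<t\le5R$, fitting $\psi_1,\dots,\psi_t$ leaves an error of size $\gtrsim R^{\theta/2}$ at site $t$. That site has probability $1/L$ and is the next to lose its extra noise. The loss then rises by $\gtrsim R^{\theta-1}$.

## 5 CONCLUSIONS

The expected log-marginal likelihood of a GP can bend by a given amount only a bounded number of times, and the ratio of noise to prior variance alone determines the worst-case exponent. The reason is that its quadratic term is exactly the resolvent of an increasing signal plus a decreasing noise.

The results concern expectations, fixed hyper-parameters and the log-loss. They do not cover the unweighted square error or the differently weighted errors in the assumption of Bartels et al. (2023). The extremal kernel is built for the purpose, and we do not know whether standard kernels such as the squared exponential reach the same exponent.

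# Appendix

## A NOTATION

For a Hilbert-space-valued variable, $\operatorname{Var}F:=\mathbb E\|F-\mathbb EF\|^2$. We repeatedly use the identity that also gives ACGP its lower bound on the quadratic term: for positive and invertible $T$,

$$\langle y,T^{-1}y\rangle=\max_u\ 2\langle y,u\rangle-\langle u,Tu\rangle. \tag{1}$$

Once $H_n$ is constructed, we write

$$u_n:=(nC+H_n)^{-1}y,\qquad A_n:=\langle u_n,(H_n-H_{n+1})u_n\rangle,\qquad D_n:=\langle u_n,Cu_n\rangle .$$

Let $\Omega:=K_n^{-1}$. Since $\Omega\preceq\sigma^{-2}I$, we have $0\le\bar q_n\le\sigma^{-2}$. For $\alpha=\Omega\mathbf y_{:n}$, block inversion and exchangeability give $0\le q_{n-1}=\mathbb E[\alpha_1^2/\Omega_{11}]\le b\sigma^{-4}$. Hence $\ell$ has range $O(1)$.

## B PROOF FOR THE EFFECTIVE NOISE

We prove Theorem 2 together with the inequality

$$\frac{\sigma^2}{n}\,\mathbb E\big(\alpha_1-u_n(z_1)\big)^2\le A_n\qquad\text{for }\alpha=K_n^{-1}\mathbf y_{:n}. \tag{2}$$

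*Proof of Theorem 2.* Let $\mathcal A_n$ be the space of square-integrable functions $\alpha(z_1;z_2,\dots,z_n)$ that are symmetric in their last $n-1$ arguments. Identify such a function with the vector whose entry $\alpha_i$ is its value with $z_i$ in the first position. Put

$$\bar\alpha(z):=\mathbb E[\alpha_1\mid z_1=z],\qquad F_\alpha:=\sum_{i=1}^n\alpha_i\phi(x_i),\qquad h_n(\alpha):=\sigma^2\mathbb E\alpha_1^2+\tfrac1n\operatorname{Var}F_\alpha .$$

Since $\|\mathbb EF_\alpha\|^2=n^2\langle\bar\alpha,C\bar\alpha\rangle$,

$$\tfrac1n\mathbb E\,\alpha^\top K_n\alpha=h_n(\alpha)+n\langle\bar\alpha,C\bar\alpha\rangle .$$

The quadratic form $h_n$ is bounded and coercive on $\mathcal A_n$. Its minimizer under the constraint $\bar\alpha=u$ therefore exists and is linear in $u$. Define $H_n$ by

$$\langle u,H_nu\rangle:=\min\{h_n(\alpha):\bar\alpha=u\}.$$

Jensen's inequality gives $H_n\succeq\sigma^2I$. The choice $\alpha_i=u(z_i)$ gives $H_n\preceq bI$.

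Apply (1) to $K_n$ for each sample. The maximizer $K_n^{-1}\mathbf y_{:n}$ lies in $\mathcal A_n$, so

$$\bar q_n=\max_{\alpha\in\mathcal A_n}\ 2\langle y,\bar\alpha\rangle-n\langle\bar\alpha,C\bar\alpha\rangle-h_n(\alpha)=\langle y,(nC+H_n)^{-1}y\rangle .$$

This argument applies to any function in place of $y$. It also shows that the maximizer satisfies $\bar\alpha=u_n$ and $h_n(\alpha)=\langle u_n,H_nu_n\rangle$.

For monotonicity, take any $\alpha\in\mathcal A_n$ and $n+1$ observations. Let the superscript $(-j)$ denote evaluation with observation $j$ omitted. Define $\beta\in\mathcal A_{n+1}$ by $\beta_i=\frac1n\sum_{j\ne i}\alpha_i^{(-j)}$. Then $\bar\beta=\bar\alpha$ and $F_\beta=\frac1n\sum_jF_\alpha^{(-j)}$. Lemma 10, used once directly and once conditionally on $z_1$, gives

$$\frac{\operatorname{Var}F_\beta}{n+1}\le\frac{\operatorname{Var}F_\alpha}{n},\qquad \operatorname{Var}(\beta_1\mid z_1)\le\frac{n-1}{n}\operatorname{Var}(\alpha_1\mid z_1).$$

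Thus

$$h_{n+1}(\beta)\le h_n(\alpha)-\frac{\sigma^2}n\mathbb E\big(\alpha_1-\bar\alpha(z_1)\big)^2.$$

Taking $\alpha$ to be the minimizer for a given $\bar\alpha$ proves $H_{n+1}\preceq H_n$. The case $\bar\alpha=u_n$ proves (2). ∎

## C PROOF FOR THE UPPER BOUND

*Proof of Theorem 3.* The sequences $d$ and $\bar d$ are non-increasing, so it suffices to bound the ascents of $q$ and $\bar q$. Below, $\mathcal B$ is any union of $O(R)$ blocks. Lemma 7 is always applied with $B_t=n_tC$ and $N_t=H_{n_t}$.

**Step 1: separated sample sizes.** Let $n_1<\dots<n_R$. Testing (1) for $\bar q_{n_{t-1}}$ with $u_{n_t}$ gives

$$\bar q_{n_t}-\bar q_{n_{t-1}}\le\langle u_{n_t},(H_{n_{t-1}}-H_{n_t})u_{n_t}\rangle .$$

The operators on the right are positive and sum to at most $I$. By Lemma 7 and the boundedness of $\bar q$,

$$\sum_t|\bar q_{n_t}-\bar q_{n_{t-1}}|\lesssim R^\theta. \tag{3}$$

**Step 2: $\bar q$ within blocks.** In the $t$-th block of $\mathcal B$, let $n_t$ maximize $nD_n$. The sum of $D_n$ over that block is at most

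$$n_tD_{n_t}=\big\langle w_t,\;n_tC(n_tC+b)^{-2}w_t\big\rangle,\qquad w_t=(n_tC+b)u_{n_t}.$$

There is one $n_t$ per block, so $\sum_tn_t\lambda/(n_t\lambda+b)^2\lesssim1$ uniformly in $\lambda\ge0$. Lemma 7 gives $\sum_{n\in\mathcal B}D_n\lesssim R^\theta$.

Testing (1) for $\bar q_{n+1}$ with $u_n$ gives $\bar q_{n+1}-\bar q_n\ge A_n-D_n$. Hence both $A_n$ and $\max(0,\bar q_{n+1}-\bar q_n)$ are at most $D_n+\bar q_{n+1}-\bar q_n$. Telescoping within each block and using (3),

$$\sum_{n\in\mathcal B}\Big(A_n+\max(0,\bar q_{n+1}-\bar q_n)\Big)\lesssim R^\theta. \tag{4}$$

This covers the steps of $S$ that stay within a block. Fewer than $R$ steps change block, and (3) covers those. So $\operatorname{Asc}(\bar q;S)\lesssim R^\theta$.

**Step 3: $q$ within blocks.** Let $g_n$ be the functions of Lemma 6, with $g_1:=0$. Now draw $n_t$ uniformly from the $t$-th block of $\mathcal B$, independently over $t$. Let $\xi_t$ be $g_{n_t}$ times the size of that block. Pointwise in $z$, we have $\xi_t\le2\sigma^{-4}$ and $\mathbb E\sum_t\xi_t\le\sigma^{-4}$. Put

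$$\Theta_t:=\xi_t\,\mathbf 1\Big[\sum_{t'\ne t}\xi_{t'}\le2\sigma^{-4}\Big].$$

Then $\sum_t\Theta_t\le4\sigma^{-4}$ for every draw. By independence and Markov's inequality, $\mathbb E[\Theta_t\mid n_t]\ge\xi_t/2$. Apply Lemma 7 to each draw, with the $\Theta_t$ as multiplication operators:

$$\sum_{n\in\mathcal B}\langle u_n,g_nu_n\rangle=\mathbb E\sum_t\langle u_{n_t},\xi_tu_{n_t}\rangle\le2\,\mathbb E\sum_t\langle u_{n_t},\Theta_tu_{n_t}\rangle\lesssim R^\theta .$$

Let $\Gamma_j:=\sum_{n\in I_j}\max(0,q_{n+1}-q_n)$. For $n\in I_j$ we have $n+2\in I_j\cup I_{j+1}$. The last display, (4) and Lemma 6 therefore show that the $\Gamma_j$ of any $O(R)$ blocks sum to $O(R^\theta)$.

**Step 4: $q$ between blocks.** The mean of $q$ over $I_j$ is $m_j:=2\bar q_{2^{j+1}}-\bar q_{2^j}$. Consider a step of $S$ from $n\in I_j$ to $n'\in I_{j'}$, with $j<j'$. Compare $q_{n'}$ with the block before it and $q_n$ with the block after it:

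$$q_{n'}-q_n\le m_{j'-1}-m_{j+1}+\Gamma_{j'-1}+\Gamma_{j'}+\Gamma_j+\Gamma_{j+1}.$$

Both $j+1$ and $j'-1$ lie in $[j,j']$, and these intervals have disjoint interiors for different steps. So (3) bounds the sum of the differences of the $m$'s by $O(R^\theta)$. Each $\Gamma_j$ occurs at most four times, and Step 3 bounds their sum. Hence $\operatorname{Asc}(q;S)\lesssim R^\theta$. ∎

**Lemma 6.** For $n\ge2$, let $g_n(z):=\mathbb E[\Omega_{12}^2\mid z_1=z]$. Then $g_n\le2\sigma^{-4}/n$ and $\sum_ng_n\le\sigma^{-4}$ pointwise, and

$$q_{n-1}-q_{n-2}\lesssim A_n+\langle u_n,g_nu_n\rangle .$$

*Proof.* We have $\sum_{j\ne1}\Omega_{1j}^2\le\sigma^{-4}$, so symmetry gives $g_n\le\sigma^{-4}/(n-1)$. Deleting observation 2 lowers $\Omega_{11}$ by $\Omega_{12}^2/\Omega_{22}\ge\sigma^2\Omega_{12}^2$. Thus $\sigma^2g_n$ is at most the increment of $\mathbb E[\Omega_{11}\mid z_1]$ from sample size $n-1$ to $n$. These increments sum to at most $\sigma^{-2}$.

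Condition on $z_3,\dots,z_n$. Let $e=(e_1,e_2)^\top$ be the errors of the resulting predictions of $y_1,y_2$. Write their predictive covariance as

$$\Sigma=\begin{pmatrix}a_1&c\\c&a_2\end{pmatrix},\qquad\Delta:=\det\Sigma .$$

By block inversion and exchangeability,

$$q_{n-1}-q_{n-2}=\mathbb E\Big[e^\top\Sigma^{-1}e-\frac{e_1^2}{a_1}-\frac{e_2^2}{a_2}\Big]=2\,\mathbb E\frac{c^2e_1^2}{a_1\Delta}-2\,\mathbb E\frac{c\,e_1e_2}{\Delta}.$$

The posterior covariance $c$ is a positive semidefinite kernel in $(x_1,x_2)$, and $|c|\le\sqrt{a_1a_2}/b$. By the Schur product theorem,

$$c/\Delta=\sum_{m\ge0}c^{2m+1}(a_1a_2)^{-m-1}$$

is a bounded positive semidefinite kernel. Since $z_1,z_2$ are conditionally i.i.d., $\mathbb E[c\,e_1e_2/\Delta]\ge0$.

The matrix $\Sigma^{-1}$ is the leading $2\times2$ block of $\Omega$. With $\alpha=\Omega\mathbf y_{:n}$, block inversion gives $c=-\Omega_{12}\Delta$ and $e_1=a_1\alpha_1+c\alpha_2$. Using $\Delta\le a_1a_2$ and $a_1,a_2,|c|\le b$,

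$$q_{n-1}-q_{n-2}\le8b^3\,\mathbb E[\Omega_{12}^2\alpha_1^2]\le16b^3\Big(\langle u_n,g_nu_n\rangle+\mathbb E\big[\Omega_{12}^2(\alpha_1-u_n(z_1))^2\big]\Big).$$

By symmetry in $z_2,\dots,z_n$, the last expectation is at most $\frac{\sigma^{-4}}{n-1}\mathbb E(\alpha_1-u_n(z_1))^2$. By (2), this is at most $2\sigma^{-6}A_n$. ∎

The next lemma is the source of the exponent.

**Lemma 7.** Let $0\preceq B_1\preceq\dots\preceq B_R$ and $bI\succeq N_1\succeq\dots\succeq N_R\succeq\sigma^2I$ be bounded self-adjoint operators on a Hilbert space. For $\|y\|\le1$, put $u_t=(B_t+N_t)^{-1}y$ and $w_t=(B_t+b)u_t$. If $\Theta_t\succeq0$ and $\sum_t\Theta_t\preceq I$, then

$$\sum_{t=1}^R\big(\langle u_t,\Theta_tu_t\rangle+\langle w_t,\Theta_tw_t\rangle\big)\lesssim R^\theta .$$

*Proof.* Complexify the space, with the inner product linear in its first argument. Integrals are over $[-\pi,\pi]$ with respect to $d\omega/2\pi$. Let $\rho:=b^{-1/2}$, and take $h$ and $\mu=\operatorname{Re}h-\rho|h|$ from Lemma 11. For a sequence $f=(f_1,\dots,f_R)$, define

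$$\hat f(\omega):=\sum_tf_te^{\mathrm it\omega},\qquad\|f\|_h^2:=\int\|\hat f\|^2|h|,\qquad\|f\|_\mu^2:=\int\|\hat f\|^2\mu .$$

**Step 1: evaluation.** For any positive $\Theta_t$ with sum at most $I$, consider the direct-sum-valued function

$$\Phi(\omega):=\big(e^{-\mathrm it\omega}\Theta_t^{1/2}\hat f(\omega)\big)_{t\le R}.$$

It satisfies $\|\Phi\|\le\|\hat f\|$ pointwise, and its constant Fourier coefficient is $(\Theta_t^{1/2}f_t)_t$. Since $\int1/\mu\lesssim1$,

$$\sum_t\langle f_t,\Theta_tf_t\rangle\le\Big(\int\|\hat f\|\Big)^2\lesssim\|f\|_\mu^2. \tag{5}$$

**Step 2: monotone multipliers.** Let $(G_t)$ be a monotone sequence of operators between $0$ and $I$, and put $Gf:=(G_tf_t)_t$. We claim that

$$\|\rho Gf\|_h^2+2\|\rho Gf\|_\mu^2\le\|f\|_h^2. \tag{6}$$

Both weights are even, so reversing the index preserves both norms. We may therefore assume that $G_t$ increases. Form $\Phi$ with $\Theta_t=G_t-G_{t-1}$ and $G_0=0$. Let $\Phi_+$ be its part with nonnegative frequencies. Then

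$$\widehat{Gf}(\omega)=\sum_te^{\mathrm it\omega}\Theta_t^{1/2}\Phi_+(\omega)_t,$$

so $\|\widehat{Gf}\|\le\|\Phi_+\|$ pointwise.

The function $\langle\Phi_+,\Phi-\Phi_+\rangle$ has only strictly positive frequencies. Its integral against the analytic function $h$ therefore vanishes. Hence

$$2\rho\int\|\Phi_+\|^2\operatorname{Re}h=2\rho\operatorname{Re}\int\langle\Phi_+,\Phi\rangle h\le\int\big(\rho^2\|\Phi_+\|^2+\|\Phi\|^2\big)|h| .$$

Substituting $\operatorname{Re}h=\rho|h|+\mu$ gives $\int\|\Phi_+\|^2(\rho^2|h|+2\rho\mu)\le\|f\|_h^2$. As $\rho\le1$, this implies (6).

**Step 3: the resolvent.** Let $Y:=(y,\dots,y)$ and $g:=w-Y$. The definitions give

$$u_t/\rho=\rho\,\big[b(B_t+b)^{-1}\big]w_t,\qquad g_t=\rho\,[\,b-N_t\,](u_t/\rho).$$

Both bracketed sequences are monotone and lie between $0$ and $I$. Applying (6) to each and adding,

$$\|g\|_h^2+2\|g\|_\mu^2+2\|u/\rho\|_\mu^2\le\|g+Y\|_h^2 .$$

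Put $\Lambda^2:=\int\|\hat Y\|^2|h|^2/\mu$. Since $\mu\le|h|$, we have $\|Y\|_\mu\le\|Y\|_h\le\Lambda$. Expanding the right side and using Cauchy–Schwarz,

$$2\|g\|_\mu^2+2\|u/\rho\|_\mu^2\le2\|g\|_\mu\Lambda+\Lambda^2 .$$

It follows that $\|u\|_\mu+\|w\|_\mu\lesssim\Lambda$. Finally, $\|\hat Y\|\le\min(R,\pi/|\omega|)$, so Lemma 11 gives $\Lambda^2\lesssim R^\theta$. Now apply (5). ∎

## D PROOF FOR THE LOWER BOUND

We use the problem of Section 4. Fix $4R<t\le5R$, and let $V_t\subset\mathbb R^L$ be the span of $\psi_1,\dots,\psi_t$. Define noise levels before and after the cells of site $t$ fill up:

$$\nu_i^-:=\sigma^2+\mathbf 1[i\ge t],\qquad\nu_i^+:=\sigma^2+\mathbf 1[i>t].$$

The corresponding sample sizes and idealized losses are

$$n_t^-:=M^{4t+1},\qquad n_t^+:=M^{4t+3},\qquad J_t^\pm:=\min_{g\in V_t}\frac1L\sum_i\frac{(1-g_i)^2}{\nu_i^\pm}.$$

*Proof of Theorem 4.* By Lemmas 8 and 9, $\bar q$ rises between $n_t^-$ and $n_t^+$ by $J_t^+-J_t^--O(1/R)\gtrsim R^{\theta-1}$ for large $R$.

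The mean of $q$ over $[n,2n)$ is $2\bar q_{2n}-\bar q_n$. For $n=n_t^\pm$, this is $J_t^\pm+O(1/R)$. So $q$ has a rise of the same order, from some point of $[n_t^-,2n_t^-)$ to some point of $[n_t^+,2n_t^+)$.

The ranges for the $R$ values of $t$ are disjoint and lie below $M^{20R+4}=\exp(O(R\log R))$. The total decrease of $d$, and of $\bar d$, is $O(1)$. It can therefore cancel more than half the height of only $O(R^{1-\theta})$ of these rises. For large $R$, at least $R/2$ remain. ∎

**Lemma 8.** For $n\in\{n_t^\pm,2n_t^\pm\}$, we have $|\bar q_n-J_t^\pm|\lesssim1/L$.

*Proof.* Drop the superscript $\pm$. The cell part of $K_n$ plus $\sigma^2I$ is block diagonal. Treating the remaining part as a penalized regression gives

$$\frac1n\mathbf y_{:n}^\top K_n^{-1}\mathbf y_{:n}=\min_{\beta\in\mathbb R^L}\ \sum_j\frac{M^{4j}}n\beta_j^2+\sum_i\frac{W_i}n\Big(1-\sum_j\beta_j\psi_j(i)\Big)^2, \tag{7}$$

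where

$$W_i=\frac1{\sigma^2}\sum_{\text{cells }c\text{ at site }i}\Big(n_c-\frac{\tau s_c^2}{\sigma^2+\tau n_c}\Big).$$

Here $n_c$ is the number of observations in the cell and $s_c$ is the sum of their signs. There are two cases.

- If $\nu_i=\sigma^2$, site $i$ has at most $n/M$ cells. In each nonempty cell, the subtracted fraction is at most $s_c^2/n_c$, which has conditional mean one.
- If $\nu_i=b$, site $i$ has at least $nM/2$ cells. In expectation, at most $2n/M$ of its observations share a cell, and a cell contributes between $0$ and $n_c/\sigma^2$. Every other observation contributes $1/(\sigma^2+\tau)=1/b+O(1/M)$.

The number of observations at site $i$ has mean $n/L$ and standard deviation at most $\sqrt n\le nM^{-1/2}$. In both cases, therefore,

$$\mathbb E\big|W_i/n-1/(L\nu_i)\big|\lesssim M^{-1/2}.$$

By Markov's inequality and a union bound, all the ratios $L\nu_iW_i/n$ lie within $1\pm M^{-1/4}$, except with probability $O(L^2M^{-1/4})=O(1/L)$. The value of (7) always lies in $[0,\sigma^{-2}]$. Hence $\bar q_n=F+O(1/L)$, where $F\le\sigma^{-2}$ is the value of (7) with each $W_i/n$ replaced by $1/(L\nu_i)$.

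The penalty $M^{4j}/n$ is at most $1/M$ for $j\le t$ and at least $M/2$ for $j>t$. The $\psi_j$ are orthonormal under the uniform distribution on sites. The minimizer for $J_t$ thus has $\|\beta\|\lesssim1$, which gives $F\le J_t+O(1/M)$. The minimizer for $F$ has $\sum_{j>t}\beta_j^2\lesssim1/M$. Deleting these coordinates gives $\sqrt{J_t}\le\sqrt F+O(M^{-1/2})$. ∎

**Lemma 9.** We have $J_t^+-J_t^-\gtrsim R^{\theta-1}$.

*Proof.* **Step 1: reduction to one coordinate.** Let $\Pi$ be the orthogonal projection onto $V_t^\perp$, and let $Q$ be the projection onto coordinates $1,\dots,t$. Put $N^\pm=\operatorname{diag}(\nu^\pm)$. Duality for weighted least squares gives

$$LJ_t^\pm=\langle\Pi\mathbf 1,(\Pi N^\pm\Pi)^{-1}\Pi\mathbf 1\rangle,$$

with the inverse taken on $V_t^\perp$. Let $u:=(\Pi N^+\Pi)^{-1}\Pi\mathbf 1$. The matrix $N^--N^+$ is the projection onto coordinate $t$, so the Sherman–Morrison formula gives

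$$L(J_t^+-J_t^-)\ge\frac{u(t)^2}{1+\sigma^{-2}}.$$

It remains to prove $u(t)\gtrsim R^\gamma$, where $\gamma:=\theta/2$. Note that $\sin\pi\gamma=\rho=b^{-1/2}$.

**Step 2: a series with positive terms.** Since $N^+=b-Q$, we have $bu-\Pi Qu=\Pi\mathbf 1$. Let $X$ be the block of $U$ with rows $i\le t$ and columns $j>t$. Let $\kappa_j=\sum_{i=1}^LU_{ij}$ for $j>t$. Applying $Q$ to the equation and using $\|X\|\le1$,

$$Qu=\sum_{m\ge0}b^{-m-1}(XX^\top)^mX\kappa .$$

All entries of $X$ are positive. By Lemma 12, all $\kappa_j$ are positive, and $\kappa_j\ge\frac12$ for $j\ge t+2R$.

Associate row $i$ with the interval $[t-i+1,t-i+2)$ and column $j$ with $[j-t,j-t+1)$. For $\xi$ and $\eta$ in these intervals,

$$X_{ij}\ge\frac1{\pi(j-i+\frac12)}\ge\frac1{\pi(\xi+\eta)}.$$

The row intervals cover $[1,3R]$, and so do the column intervals. Let $\mathcal T$ be the integral operator on $[1,3R]$ with kernel $1/(\pi(\xi+\eta))$. Termwise comparison gives

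$$u(t)\gtrsim\sum_{l\text{ odd}}\rho^l\big(\mathcal T^l\mathbf 1_{[2R,3R]}\big)(1). \tag{8}$$

**Step 3: a random walk.** Since $\int_0^\infty w^{-\gamma}(1+w)^{-1}dw=\pi/\sin\pi\gamma$, the function

$$\eta\mapsto\frac{\rho\,(\xi/\eta)^\gamma}{\pi(\xi+\eta)}$$

is a probability density on $(0,\infty)$ for each $\xi>0$. Let $(\xi_l)$ be the Markov chain with this transition density and $\xi_0=1$. The $l$-th term of (8) equals

$$\mathbb E\big[\xi_l^\gamma\,;\ \xi_1,\dots,\xi_l\in[1,3R],\ \xi_l\ge2R\big].$$

It therefore suffices to show that, with probability $\gtrsim1$, the chain visits $[2R,3R]$ at an odd time before it leaves $[1,3R]$.

The increments of $\log\xi_l$ are i.i.d. Differentiating the integral above in $\gamma$ shows that their mean is $\pi\cot\pi\gamma$, which is positive because $\gamma<\frac12$. So the first time $T$ with $\xi_T>R$ is finite, and with probability $\gtrsim1$ the chain does not fall below $1$ before $T$.

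Given $T$ and the path before $T$, the density of $\xi_T$ on $(R,\infty)$ is proportional to $\eta^{-\gamma}/(\xi_{T-1}+\eta)$. This lies between $\frac12\eta^{-\gamma-1}$ and $\eta^{-\gamma-1}$. Hence $\xi_T\le3R$ with conditional probability at least $(1-3^{-\gamma})/2$.

From any point of $[R,3R]$, the next step lands in $[2R,3R]$ with probability at least $\rho3^{-\gamma}/(6\pi)$. So, with conditional probability $\gtrsim1$, both $\xi_{T+1}$ and $\xi_{T+2}$ lie there. One of these two times is odd. ∎

## E UTILITY PROOFS

**Lemma 10** (Variance drop; Hoeffding, 1948). Let $F$ be a symmetric, square-integrable, Hilbert-space-valued function of $m-1$ arguments. Given $m$ i.i.d. variables, let $F^{(-j)}$ be its value with the $j$-th omitted. Then $\operatorname{Var}\sum_jF^{(-j)}\le m(m-1)\operatorname{Var}F$.

*Proof.* Decompose each $F^{(-j)}$ into its orthogonal Hoeffding components, indexed by subsets of $\{1,\dots,m\}$. A nonempty subset occurs in at most $m-1$ of the terms. Apply Cauchy–Schwarz for each subset and sum. ∎

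**Lemma 11.** Let $\rho=b^{-1/2}$. For each $R\ge1$ there is a function $h$, analytic in the unit disc and continuous on its closure, with the following properties at $e^{\mathrm i\omega}$. The weights $|h|$ and $\mu:=\operatorname{Re}h-\rho|h|$ are even in $\omega$, $\mu>0$ for $\omega\ne0$, and

$$\int\frac1\mu\lesssim1,\qquad\int\min(R,\pi/|\omega|)^2\,\frac{|h|^2}\mu\lesssim R^\theta .$$

*Proof.* Let $a=1-\theta$, so that $\cos(a\pi/2)=\rho$. Let $\delta=\frac12\min(a,1-a)$. With $\zeta=1-z$ for $|z|\le1$, and principal powers, define

$$h:=\frac{\zeta^a}{1+\zeta^\delta}+R^{-\delta}\zeta^{a-\delta}.$$

Analyticity, continuity and evenness are immediate. On the circle, $|\arg\zeta|\le\pi/2$ and $|\zeta|$ is comparable to $|\omega|$.

The function $\chi(w)=\operatorname{Re}w-\rho|w|$ is superadditive and satisfies $\chi(1/w)=\chi(w)/|w|^2$. By the choice of $a$,

$$\chi(\zeta^{-a})\ge0,\qquad\chi(\zeta^{\pm(a-\delta)})\gtrsim|\zeta|^{\pm(a-\delta)}.$$

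The first term of $h$ is the reciprocal of $\zeta^{-a}+\zeta^{\delta-a}$, whose modulus is $\lesssim|\zeta|^{-a}$. Therefore

$$\mu\gtrsim|\omega|^{a+\delta}+R^{-\delta}|\omega|^{a-\delta},\qquad|h|\lesssim|\omega|^a+R^{-\delta}|\omega|^{a-\delta}.$$

The first integral bound follows from $a+\delta<1$. For the second, note that

$$|h|^2/\mu\lesssim R^\delta|\omega|^{a+\delta}+R^{-\delta}|\omega|^{a-\delta},$$

and that $\int\min(R,\pi/|\omega|)^2|\omega|^{a\pm\delta}\lesssim R^{1-a\mp\delta}$ because $0<a\pm\delta<1$. ∎

**Lemma 12.** The matrix $U$ of Section 4 is orthogonal, and $\sum_iU_{ij}\ge(2j-L)/L$ for $j\ge L/2$.

*Proof.* Summing a geometric series gives

$$U_{ij}=-\frac{\mathrm i}L\sum_{m=0}^{L-1}\exp\Big(\frac{\mathrm i\pi(2m+1)(j-i+\frac12)}L\Big).$$

Thus $U=F^*EF$, where $F_{mj}=L^{-1/2}e^{\mathrm i\pi(2m+1)j/L}$ is unitary and $E$ is diagonal and unitary. Since $U$ is real, it is orthogonal.

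In column $j$, the number $j-i+\frac12$ runs over $L-j$ negative and $j$ positive half-integers. Entries with opposite values cancel. This leaves $2j-L$ entries, each at least $1/L$. ∎
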